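# A short proof of the convex order comparison of symmetric sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldstein, Rinott, and Scarsini (2012) considered stratified samples whose allocation to the strata is random and exchangeable. They proved that, for a monotone integrand, stochastic majorization of the allocations implies convex ordering of the estimators of the integral. We give a short, self-contained proof. An inequality involving only two observations shows that the risk is convex when observations are moved from one stratum to another. This property survives averaging over permutations, and the theorem follows by symmetry. The argument does not pair permutations, couple the two samples, or use Strassen's theorem. It also yields the variance comparison for nonmonotone integrands.

*AMS Subject Classification:* Primary 60E15. Secondary 62D05, 65C05.

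*Keywords:* convex order, stochastic majorization, stratified sampling, discrete convexity.

## 1 Introduction

Suppose that $I(f)=\mathbb E[f(U)]$ is to be estimated from $N$ possibly noisy evaluations of $f$, and that the domain of $f$ is divided into $n$ equally probable strata. If the vector of sample sizes in the strata is exchangeable, then the sample mean is unbiased, and one expects it to improve as the allocation becomes more balanced. Goldstein, Rinott, and Scarsini (2012, Theorem 2.3) showed that, when $f$ is monotone and the strata are intervals, this is true for every convex loss.

Their proof uses a theorem of Strassen (1965) to pass to fixed allocations, and then reduces to allocations that differ by the transfer of one observation. Its main step splits the $n!$ assignments of sample sizes to strata into pairs. For each pair, four sample totals are constructed on a common space and compared by majorization.

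The case of fixed allocations also follows from the Muirhead inequality for convolutions of Komisarski and Rajba, who give two proofs. The first (2018, Theorem 3.6) again pairs permutations and couples four totals. The second (2019, Theorem 3.7) pairs permutations, factors a square out of a difference of convolution polynomials, and applies a positivity result for the convolution square of a signed measure.

All three proofs compare two symmetrized laws directly, and so must handle the permutations and the observations together. The purpose of this note is to show that this comparison can be avoided. We first establish a convexity property of the risk of a fixed, unpermuted allocation. This is the only step that concerns the sample, and it involves neither permutations nor majorization. What remains is an elementary fact about functions on a finite set. Transfers of single observations are still used, but the pairing is reduced to the symmetry of an average, and Strassen's theorem is replaced by taking a maximum.

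The two basic ingredients are known. For two strata, the convexity property appears in the proof of Lemma 4.5 of Goldstein, Rinott, and Scarsini (2011), who use it to compare refinements and credit the idea to Ross and Schechner. We verify it by the four-point inequality used in Komisarski and Rajba (2018, Theorem 2.3). The passage from symmetry and convexity to Schur convexity is classical (Marshall and Olkin, 1979, Section 3.C), and the transfers go back to Muirhead (1903). Our contribution is the observation that these ingredients suffice for the whole theorem, and for its variance counterpart as well. Both ingredients are proved below.

Section 2 sets up the model and states the results. Section 3 proves them, and Section 4 works out a small example exactly.

## 2 Symmetric designs

### 2.1 Definitions

Let $U$ take values in a compact interval $\mathfrak U$, and let $\mathscr A=(A_1,\dots,A_n)$ be a measurable partition of $\mathfrak U$ with $\mathbb P(U\in A_i)=1/n$ for all $i$. The partition is *monotone* if $u\le v$ whenever $u\in A_a$, $v\in A_b$, and $a<b$. Write $\mathscr K$ for the set of vectors $\boldsymbol k=(k_1,\dots,k_n)$ of nonnegative integers with sum $N$.

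For $1\le i\le n$ and $j\ge1$, let $V_{ij}$ have the law of $U$ given $U\in A_i$, and let the errors $\varepsilon_{ij}$ have a common law with mean zero. All these variables are independent. An exchangeable random vector $\boldsymbol K$ with values in $\mathscr K$, independent of them, determines a *symmetric random design* $\mathbb K$, whose estimator is

$$
W_{\mathbb K}=\frac1N\sum_{i=1}^n\sum_{j=1}^{K_i}\bigl(f(V_{ij})+\varepsilon_{ij}\bigr).
$$

When $N=mn$, the design with constant allocation $(m,\dots,m)$ is denoted by $m\mathbb 1_n$.

For $\boldsymbol x,\boldsymbol y\in\mathbb R^n$, the relation $\boldsymbol y\prec\boldsymbol x$ means that the two vectors have the same sum and that, for each $r$, the sum of the $r$ largest components of $\boldsymbol y$ is at most the corresponding sum for $\boldsymbol x$. A function on $\mathbb R^n$ is *Schur convex* if it is nondecreasing with respect to $\prec$.

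*Stochastic majorization*, written $\boldsymbol L\prec_{\mathrm S}\boldsymbol K$, means that $\mathbb E[\psi(\boldsymbol L)]\le\mathbb E[\psi(\boldsymbol K)]$ for all Schur convex $\psi:\mathbb R^n\to\mathbb R$. For integrable random variables, the *convex order* $Y\le_{\mathrm{cx}}X$ means that $\mathbb E[\phi(Y)]\le\mathbb E[\phi(X)]$ for all convex $\phi:\mathbb R\to\mathbb R$, the value $+\infty$ being allowed.

### 2.2 Main result

**Theorem 2.1** (Goldstein et al., 2012, Theorem 2.3). *Assume that $f:\mathfrak U\to\mathbb R$ is nondecreasing and that $\mathscr A$ is monotone. If $\boldsymbol L$ and $\boldsymbol K$ are exchangeable random vectors in $\mathscr K$ with $\boldsymbol L\prec_{\mathrm S}\boldsymbol K$, then*

$$
W_{\mathbb L}\le_{\mathrm{cx}}W_{\mathbb K}.
$$

*In particular, if $N=mn$, then every symmetric random design $\mathbb K$ satisfies $W_{m\mathbb 1_n}\le_{\mathrm{cx}}W_{\mathbb K}$.*

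### 2.3 Integrals of nonmonotone functions

Without monotonicity the convex ordering can fail (Goldstein et al., 2012, Example 2.4), but the comparison survives for quadratic loss.

**Proposition 2.2** (Goldstein et al., 2012, Proposition 2.5). *Assume only that $f$ is bounded and measurable, and let $\boldsymbol L,\boldsymbol K$ be as in Theorem 2.1. Then $\operatorname{Var}[W_{\mathbb L}]\le\operatorname{Var}[W_{\mathbb K}]$. Equality holds if the stratum means $\theta_i=\mathbb E[f(U)\mid U\in A_i]$ all coincide.*

## 3 Proofs and additional results

Let $\boldsymbol e_1,\dots,\boldsymbol e_n$ be the unit vectors. Call $F:\mathscr K\to\mathbb R$ *line convex* if

$$
2F(\boldsymbol k)\le F(\boldsymbol k+\boldsymbol e_a-\boldsymbol e_b)+F(\boldsymbol k-\boldsymbol e_a+\boldsymbol e_b)
\tag{3.1}
$$

whenever $a\ne b$ and $k_a,k_b\ge1$. Equivalently, each of the finite sequences $t\mapsto F(\boldsymbol k+t(\boldsymbol e_b-\boldsymbol e_a))$ is convex. For any vector $\boldsymbol k$ of nonnegative integers, put

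$$
T_{\boldsymbol k}=\sum_{i=1}^n\sum_{j=1}^{k_i}f(V_{ij}).
$$

The first lemma is the only place where monotonicity is needed.

**Lemma 3.1.** *If $f$ is nondecreasing, $\mathscr A$ is monotone, and $\varphi:\mathbb R\to\mathbb R$ is convex, then $F(\boldsymbol k)=\mathbb E[\varphi(T_{\boldsymbol k})]$ is line convex.*

*Proof.* A monotone function on a compact interval is bounded, so $F$ is finite. In (3.1) we may assume $a<b$. Take independent variables $S,X,X',Y,Y'$, where $S$ is distributed as $T_{\boldsymbol k-\boldsymbol e_a-\boldsymbol e_b}$, the variables $X,X'$ as $f(V_{a1})$, and $Y,Y'$ as $f(V_{b1})$. Almost surely $X\le Y$ and $X'\le Y'$. Since a convex function has nondecreasing increments,

$$
\varphi(S+X+Y')-\varphi(S+X+X')\le\varphi(S+Y+Y')-\varphi(S+Y+X').
\tag{3.2}
$$

Taking expectations gives $F(\boldsymbol k)-F(\boldsymbol k+\boldsymbol e_a-\boldsymbol e_b)\le F(\boldsymbol k-\boldsymbol e_a+\boldsymbol e_b)-F(\boldsymbol k)$, which is (3.1). $\square$

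The second lemma makes no reference to the sample.

**Lemma 3.2.** *If $F$ is line convex and $\boldsymbol L\prec_{\mathrm S}\boldsymbol K$ are exchangeable random vectors in $\mathscr K$, then $\mathbb E[F(\boldsymbol L)]\le\mathbb E[F(\boldsymbol K)]$.*

*Proof.* Averaging $F$ over all permutations of its arguments preserves (3.1) and, by exchangeability, changes neither expectation. So assume that $F$ is symmetric. If $k_a>k_b$, the convex sequence $t\mapsto F(\boldsymbol k+t(\boldsymbol e_b-\boldsymbol e_a))$ then takes the same value at $t=0$ and at $t=k_a-k_b$. Its value at $t=1$ is therefore no larger:

$$
F(\boldsymbol k-\boldsymbol e_a+\boldsymbol e_b)\le F(\boldsymbol k)\qquad\text{if }k_a>k_b.
\tag{3.3}
$$

The usual transfer argument now shows that $F(\boldsymbol\ell)\le F(\boldsymbol k)$ for $\boldsymbol\ell\prec\boldsymbol k$ in $\mathscr K$. Arrange both vectors in decreasing order, so that $\sum_{i\le r}(k_i-\ell_i)\ge0$ for all $r$. If $\boldsymbol k\neq\boldsymbol\ell$, let $a$ be the first index with $k_a>\ell_a$, and $b$ the first with $k_b<\ell_b$. Then $a<b$, so $k_a>\ell_a\ge\ell_b>k_b$. Replace $\boldsymbol k$ by $\boldsymbol k-\boldsymbol e_a+\boldsymbol e_b$, without reordering. By (3.3), $F$ does not increase. The partial sums stay nonnegative, because those with $r<b$ still have nonnegative terms and the others are unchanged. Each such step lowers $\sum_i|k_i-\ell_i|$, so repeating it leads to $\boldsymbol\ell$.

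Finally, for $\boldsymbol x\in\mathbb R^n$ set

$$
\psi(\boldsymbol x)=\max\{F(\boldsymbol\ell):\boldsymbol\ell\in\mathscr K,\ \boldsymbol\ell\prec\boldsymbol x\},
$$

with $\psi(\boldsymbol x)=\min_{\mathscr K}F$ if the set is empty. This function is Schur convex because $\prec$ is transitive, and we have just shown that it equals $F$ on $\mathscr K$. The conclusion is therefore the definition of $\boldsymbol L\prec_{\mathrm S}\boldsymbol K$, applied to $\psi$. $\square$

*Proof of Theorem 2.1.* Every allocation uses exactly $N$ errors. Hence $W_{\mathbb K}=(T_{\boldsymbol K}+\eta)/N$, where the total error $\eta$ is independent of $T_{\boldsymbol K}$ and has the same law for all designs. Given a convex $\phi$ and $y\in\mathbb R$, Lemmas 3.1 and 3.2 with $\varphi(x)=\phi((x+y)/N)$ yield

$$
\mathbb E\Bigl[\phi\Bigl(\frac{T_{\boldsymbol L}+y}{N}\Bigr)\Bigr]\le\mathbb E\Bigl[\phi\Bigl(\frac{T_{\boldsymbol K}+y}{N}\Bigr)\Bigr].
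$$

Integrating with respect to the law of $\eta$ gives $\mathbb E[\phi(W_{\mathbb L})]\le\mathbb E[\phi(W_{\mathbb K})]$. Fubini's theorem applies because $\phi$ is bounded below by an affine function and $\eta$ is integrable. The last assertion follows since $(m,\dots,m)\prec\boldsymbol k$ for every $\boldsymbol k\in\mathscr K$. $\square$

*Proof of Proposition 2.2.* Use the variables in the proof of Lemma 3.1 with $\varphi(x)=x^2$. The right side of (3.2) minus the left side equals $2(Y-X)(Y'-X')$, whose mean is $2(\theta_b-\theta_a)^2\ge0$. Thus $F(\boldsymbol k)=\mathbb E[T_{\boldsymbol k}^2]$ is line convex for every bounded measurable $f$, and so is $-F$ when the $\theta_i$ coincide. Lemma 3.2 gives $\mathbb E[T_{\boldsymbol L}^2]\le\mathbb E[T_{\boldsymbol K}^2]$, with equality in the latter case. Both totals have mean $(N/n)\sum_i\theta_i$, and the errors add the same amount to the variance of each estimator. $\square$

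**Remark 3.3.** The proof does not depend on the observations from different strata having ordered supports. Suppose that their laws are merely integrable and pairwise comparable in the usual stochastic order. In Lemma 3.1, let $a$ index the smaller law, obtain $(X,Y)$ by evaluating the two quantile functions at one uniform variable, and let $(X',Y')$ be an independent copy. The argument then applies to Lipschitz convex functions, and to all convex functions by monotone approximation. It therefore also proves Theorem 3.6 of Komisarski and Rajba (2018).

## 4 Numerical examples

Let $U$ be uniform on $[0,1]$, take $n=3$ intervals of equal length, and make $N=4$ observations without error. Let $f$ equal $0$ on $[0,1/6]$, $2$ on $(1/6,2/3]$, and $3$ on $(2/3,1]$, so that $I(f)=2$. The function $F(\boldsymbol k)=\mathbb E|T_{\boldsymbol k}-8|$ is four times the mean absolute error. It equals $\mathbb E|k_3-2B|$, with $B$ binomial with parameters $k_1$ and $1/2$, and takes the following values.

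| | $k_3=0$ | $k_3=1$ | $k_3=2$ | $k_3=3$ | $k_3=4$ |
|---|---|---|---|---|---|
| $k_1=0$ | 0 | 1 | 2 | 3 | 4 |
| $k_1=1$ | 1 | 1 | 1 | 2 | |
| $k_1=2$ | 2 | 3/2 | 1 | | |
| $k_1=3$ | 3 | 9/4 | | | |
| $k_1=4$ | 4 | | | | |

The rows, the columns, and the diagonals on which $k_1+k_3$ is constant are convex, as Lemma 3.1 asserts. The diagonal $k_1=k_3$ reads $0,1,1$, which is not convex. Thus the risk need not extend to a convex function of the allocation, and the restriction to the directions $\boldsymbol e_a-\boldsymbol e_b$ in (3.1) cannot be dropped.

Averaging $F$ over the permutations of each vector in the chain

$$
(2,1,1)\prec(2,2,0)\prec(3,1,0)\prec(4,0,0)
$$

gives $7/6<5/3<49/24<8/3$, in agreement with Theorem 2.1.
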